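# Boosted RBF Networks with Range-Based Widths and the Problem of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapetanios and Blake (2007) analyse boosted radial basis function networks with shrinking widths, but recommend a width which, for common unbounded regressors, grows like the sample range. This paper determines how far consistency extends to such widths, for Gaussian nodes and unbounded, geometrically mixing regressors. Unless polynomials are dense in $L_2$ of the regressor distribution, no stopping rule is consistent for all regression functions. For a scalar regressor, in-sample consistency for all regression functions holds if and only if polynomials are dense and the number of nodes outgrows every power of the width. Lognormal regressors therefore fail. With a scalar regressor of tail index $a$ and $T^\gamma$ nodes, the estimate converges, outside boundary cases, to the best polynomial of degree $\lfloor a\gamma/(2+2\gamma)\rfloor$. For $a<4$ it is asymptotically constant however many nodes are used.

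*Keywords:* Boosting, Radial Basis Functions, Moment Problem, Heavy Tails.

*AMS Classification:* 62G08, 62M10, 44A60.

## 1 Introduction

The case for neural networks in regression rests on their ability to approximate arbitrary functions. Gaussian radial basis function (RBF) nodes of any fixed width span a dense subspace of $L_2(P)$, whatever the regressor distribution $P$. Polynomials do not have this property. They may fail to be square integrable, and even when all moments exist they need not be dense. The distinction matters in economics, where lognormal and heavy-tailed variables are routine.

Kapetanios and Blake (2007), henceforth KB, adapt the boosting algorithm of Bühlmann (2006) to RBF networks whose nodes are centred at the observations. Their Theorem 1 states consistency for every square integrable regression function, with dependent data, a logarithmic number of nodes and a width tending slowly to zero. Because the required decrease is so slow, their Remark 2 proposes replacing it in applications by a rule following Orr (1995): twice the largest absolute increment of the regressor. For unbounded regressors this width typically diverges, so the recommended estimator lies outside the theorem. Later theory for greedy algorithms with dependent data, such as Sancetta (2016), compares the fit with combinations of given regressors that have bounded coefficients. It leaves open what those combinations can represent when the nodes flatten as the sample grows.

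Flat kernels are known to behave like polynomials. Driscoll and Fornberg (2002) show this for interpolation, and Barthelmé, Amblard, Tremblay, and Usevich (2023) for Gaussian process regression, in both cases with the sample held fixed. Belkin (2018) bounds the fitting capacity of smooth kernel expansions of moderate norm, and Donhauser, Wu, and Yang (2021) find a polynomial barrier as the dimension grows. The moment problem governs the convergence of polynomial expansions (see Ernst, Mugler, Starkloff, and Ullmann (2012)). Dette and Zhigljavsky (2021) connect it to kernels through the spectral measure, rather than the regressor distribution. None of these results decides the present question, because nodes as wide as the sample range are flat over the bulk of the data but not over the whole sample.

The aim of this paper is to settle how far the consistency result of KB extends to these widths, for unbounded and geometrically mixing regressors. We first prove a lower bound, in every dimension and for every stopping rule, showing that density of polynomials is necessary. For a scalar regressor we prove the converse and characterise the numbers of nodes that achieve in-sample consistency. The logarithmic number used by KB is too small even for normal regressors. For power tails we find the limit of the estimator, which is a polynomial of explicit degree. To our knowledge these are the first necessary and sufficient conditions for consistency with a range-based width.

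Section 2 describes the estimator and Section 3 gives the main results. Section 4 applies them to time series models and to kernel ridge regression. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

The observations follow
$$y_t=\mu(x_t)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $x_t\in\mathbb R^d$ has distribution $P$. The nodes are $\psi(x,z,\sigma)=\exp(-|x-z|^2/\sigma^2)$, with $|\cdot|$ the Euclidean norm. The width recommended by KB is
$$\sigma_T=2\max_{2\le t\le T}|x_t-x_{t-1}|. \tag{2}$$
Their algorithm can be written as follows.

**Algorithm 1** *(RBF boosting)*

1. Start from $\hat\mu_0=0$, with the $T$ nodes $\psi(\cdot,x_t,\sigma_T)$ unused.
2. At step $i$, regress the residual $r_{i-1}=y-\hat\mu_{i-1}$ on each unused node separately, without an intercept. Select a node with the smallest residual sum of squares. Call its centre $z_i$ and its coefficient $c_i$.
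3. Put $\hat\mu_i=\hat\mu_{i-1}+c_i\psi(\cdot,z_i,\sigma_T)$ and mark the node as used. Stop after $m\le T$ steps.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. The sample inner product is $\langle f,g\rangle_T=T^{-1}\sum_t f_tg_t$, where functions are evaluated at $x_t$. Its norm and distance are $\|\cdot\|_T$ and $\operatorname{dist}_T$. Let $\mathcal P_K$ be the polynomials of degree at most $K$, and put
$$M_T=\max(1,|x_1|,\dots,|x_T|),\qquad \bar P(u)=\Pr(|x_t|\ge u).$$

**Remark 1** *Nodes are indexed by observations, and each is used at most once. Ties may be broken in any measurable way. As in the statement of Theorem 1 of KB, errors are evaluated at the sample points. Our results concern $\hat\mu_m$ itself, and not a joint least squares refit on the selected nodes.*

## 3 Theoretical Results

We make three assumptions.

**Assumption 1** *$(x_t,\epsilon_t)_{t\in\mathbb Z}$ is stationary and ergodic. The process $x_t$ is $\alpha$-mixing with geometrically decreasing coefficients, and $P$ has unbounded support.*

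**Assumption 2** *$\mu\in L_2(P)$, $E\epsilon_t^2<\infty$ and $E(\epsilon_t\mid x_t,\epsilon_{t-1},x_{t-1},\dots)=0$.*

**Assumption 3** *$\sigma_T$ is a function of $x_1,\dots,x_T$, and both $\sigma_T/M_T$ and $M_T/\sigma_T$ are $O_p(1)$.*

**Remark 2** *The dependence conditions correspond to Assumptions 3(i) and 5 of KB. Assumption 3 holds for any fixed multiple of the sample diameter. Section 4 verifies it for (2) in standard models.*

The results turn on the following property of $P$.

**Condition D** *$P$ has moments of all orders, and the polynomials are dense in $L_2(P)$.*

When all moments exist, $\Pi$ denotes the orthogonal projection on the closure of the polynomials. The projection on $\mathcal P_K$ is $\Pi_K$. Our first result is the lower bound.

**Theorem 1** *Let Assumptions 1–3 hold, with any $d\ge1$, and let Condition D fail. There are a nonzero $h\in L_2(P)$ and sample sizes $T_j\to\infty$, depending only on $P$, with the following property. For every $\mu$ with $\langle h,\mu\rangle\ne0$ there is $c>0$ such that, along $T=T_j$,*
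$$\Pr\Big(\min_{1\le m\le T}\ \frac1T\sum_{t=1}^T\min\{1,|\hat\mu_m(x_t)-\mu(x_t)|\}\ge c\Big)\to1 .$$
*If all moments exist, the same $T_j$ work for every $h$ orthogonal to the polynomials. The conclusion then holds for every $\mu\ne\Pi\mu$.*

**Remark 3** *The error persists on a positive fraction of the sample, even without noise and with $m$ chosen by an oracle. The affected functions include an open dense subset of $L_2(P)$, and hence smooth bounded functions. This does not contradict Theorem 1 of KB, which assumes $\sigma_T\to0$.*

For a scalar regressor the lower bound has an exact converse.

**Theorem 2** *Let Assumptions 1–3 hold with $d=1$, and let $1\le m_T\le T$ be deterministic. Then $\|\hat\mu_{m_T}-\mu\|_T=o_p(1)$ for every $\mu\in L_2(P)$ if and only if Condition D holds and*
$$\ln m_T/\ln\sigma_T\to\infty\quad\text{in probability}. \tag{3}$$
*If all moments exist and (3) holds, but Condition D fails, then $\|\hat\mu_{m_T}-\Pi\mu\|_T=o_p(1)$ along the sample sizes of Theorem 1.*

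**Remark 4** *Suppose that $d=1$ and that $P$ has a density and all moments. By a theorem of M. Riesz, Condition D holds exactly when no other distribution on the line has the same moments (see Akhiezer (1965)). It holds for the normal distribution. It fails for the lognormal (Heyde (1963)) and for the cube of a normal variable (Berg (1988)).*

**Remark 5** *If all moments exist, (3) holds whenever $m_T\ge T^\gamma$ for some $\gamma>0$. Under Condition D the algorithm may therefore be run until all $T$ nodes are used. For normal regressors $\sigma_T$ has order $(\ln T)^{1/2}$, so $m_T=O(\ln T)$ violates (3). Lemma 5 below, with $k=2$, shows that the fit is then asymptotically a straight line.*

With power tails only finitely many degrees can be learned, and we can count them.

**Theorem 3** *Let Assumptions 1–3 hold with $d=1$, and let $\ln\bar P(u)/\ln u\to-a$ as $u\to\infty$, where $0<a<\infty$. Let $1\le m_T\le T$ be deterministic with $\ln m_T/\ln T\to\gamma\in[0,1]$. Put*
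$$\kappa=\frac{a\gamma}{2(1+\gamma)},\qquad K=\lfloor\kappa\rfloor .$$

*(i) $\max_{m\le m_T}\operatorname{dist}_T(\hat\mu_m,\mathcal P_K)=o_p(1)$.*

*(ii) If $\kappa$ is not a positive integer, then $\|\hat\mu_{m_T}-\Pi_K\mu\|_T=o_p(1)$.*

**Remark 6** *Taking $m_T=T$ shows that no stopping rule gets beyond degree $\lfloor a/4\rfloor$. Taking $\gamma=0$ shows that, with logarithmically many nodes, the estimate converges to the constant $Ey_t$ for every finite tail index.*

## 4 Application to Time Series Models and Kernel Ridge Regression

We first specialise the results to the rule (2). Two of the models considered are the following.

In the *lognormal autoregression*, $\ln x_t$ is a stationary Gaussian AR(1) process with mean zero and variance $v>0$.

In the *GARCH(1,1) model*, $x_t=\varsigma_t\eta_t$ is stationary and $\varsigma_t^2=\alpha_0+\alpha_1x_{t-1}^2+\beta_1\varsigma_{t-1}^2$. The $\eta_t$ are independent standard normal, the parameters are positive and $\alpha_1+\beta_1<1$. This process is geometrically mixing, and $\bar P(u)\sim cu^{-a}$, where $a>0$ solves $E(\alpha_1\eta_t^2+\beta_1)^{a/2}=1$ (Mikosch and Stărică (2000), Basrak, Davis, and Mikosch (2002)).

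**Theorem 4** *Let Assumptions 1 and 2 hold with $d=1$, and let $\sigma_T$ be given by (2).*

*(i) Assumption 3 holds if $x_t$ is i.i.d., a causal AR(p) process with i.i.d. innovations, a lognormal autoregression or a GARCH(1,1) process.*

*(ii) For the lognormal autoregression and deterministic $T^\gamma\le m_T\le T$, $\gamma>0$, we have $\|\hat\mu_{m_T}-\Pi\mu\|_T=o_p(1)$ along all sample sizes. In particular, the estimate of $\mu(x)=\sin(2\pi v^{-1}\ln x)$ converges to zero.*

*(iii) For the GARCH(1,1) model with $3\alpha_1^2+2\alpha_1\beta_1+\beta_1^2>1$ and any $\mu\in L_2(P)$,*
$$\max_{1\le m\le T}\|\hat\mu_m-Ey_t\|_T=o_p(1).$$

**Remark 7** *The function in (ii) is the classical example of Stieltjes. Part (iii) covers, for instance, $\alpha_1=0.15$ and $\beta_1=0.84$.*

The same boundary applies to an estimator that is not greedy. Let $\|\cdot\|_\sigma$ be the norm of the reproducing kernel Hilbert space $H_\sigma$ of the kernel $\psi(\cdot,\cdot,\sigma)$. For fixed $\lambda>0$, let $\tilde\mu$ minimise
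$$\sum_{t=1}^T(y_t-F(x_t))^2+\lambda\|F\|_{\sigma_T}^2 .$$
This includes Gaussian process regression with fixed hyperparameters, applied after the regressors have been divided by their sample diameter.

**Theorem 5** *Let Assumptions 1–3 hold, with any $d\ge1$ and i.i.d. regressors. Then $\|\tilde\mu-\mu\|_T=o_p(1)$ for every $\mu\in L_2(P)$ if and only if Condition D holds.*

## 5 Conclusions

A width tied to the range of an unbounded regressor removes the approximation advantage of boosted Gaussian networks over polynomials. Under our assumptions, the consistency result of KB extends to such widths only if polynomials are dense. For a scalar regressor it then does extend, provided that the number of nodes outgrows every power of the width. We have not proved the converse of Theorem 1 for boosting with $d\ge2$, and Theorem 3 does not identify the limit when $\kappa$ is a positive integer.

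## A Proofs

Write $\sigma=\sigma_T$, $\psi_z=\psi(\cdot,z,\sigma)$ and $w=\psi_0$. We abbreviate "with probability approaching one" to w.p.a.1. By ergodicity $M_T\to\infty$. For every $L$,
$$\|x\|_T^2/M_T^2\le L^2/M_T^2+T^{-1}\#\{t:|x_t|>L\}.$$
Hence $\sigma\to\infty$ and $\|x\|_T/\sigma\to0$ in probability.

We work on the event
$$M_T/A\le\sigma\le AM_T,\qquad\|y\|_T\le A,$$
whose probability is arbitrarily close to one for large $A$ and $T$. Positive constants $C$ and $c$ may depend on $A$ and on other fixed quantities, but not on $T$ or $m$.

By Steinwart, Hush, and Scovel (2006), $H_\sigma$ consists of the functions $F(x)=w(x)\sum_\nu a_\nu(x/\sigma)^\nu$ for which
$$\|F\|_\sigma^2=\sum_\nu a_\nu^2\,\nu!\,2^{-|\nu|}<\infty .$$
Here $\nu$ is a multi-index of total degree $|\nu|$. The reproducing property gives $\|\psi_z\|_\sigma=1$ and
$$|F(x)|\le\|F\|_\sigma,\qquad \|\psi_z-w\|_\sigma\le\sqrt2\,|z|/\sigma,\qquad |F(x)-F(0)|\le\sqrt2\,\|F\|_\sigma|x|/\sigma. \tag{4}$$
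The Cauchy–Schwarz inequality gives $|F(\sigma\zeta)|\le\|F\|_\sigma e^{2|\zeta|^2}$ for $\zeta\in\mathbb C^d$. If $R\le A\sigma$, Cauchy's estimates on the polydisc of radius $2R$ therefore yield
$$F(x)=\sum_\nu b_\nu(x/R)^\nu,\qquad b_0=F(0),\qquad |b_\nu|\le C\,2^{-|\nu|}\|F\|_\sigma . \tag{5}$$

### A.1 Lemmas

Lemmas 1–4 are valid in every dimension. Lemmas 5 and 6 determine which degrees are learned when $d=1$.

**Lemma 1** *For all $m\le T$,*
$$\sum_{i\le m}c_i^2\le C,\qquad\|\hat\mu_m\|_T\le2\|y\|_T,\qquad\|\hat\mu_m\|_\sigma\le C\big(1+T^{1/2}\|x\|_T/\sigma\big).$$
*In particular, $\max_m\|\hat\mu_m\|_\sigma=o_p(T^{1/2})$.*

**Proof of Lemma 1.** On the sample, $w$ and all the nodes lie between $e^{-4A^2}$ and 1. Also $\|r_i\|_T^2=\|r_{i-1}\|_T^2-c_i^2\|\psi_{z_i}\|_T^2$. This gives the first two bounds.

Write $\hat\mu_m=(\sum_ic_i)w+G$, where $G=\sum_ic_i(\psi_{z_i}-w)$. No observation is used twice, so (4) and the Cauchy–Schwarz inequality give $\|G\|_\sigma\le CT^{1/2}\|x\|_T/\sigma$. Finally, $|\sum_ic_i|\,\|w\|_T\le\|\hat\mu_m\|_T+\|G\|_\sigma$. ■

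**Lemma 2** *(i) Put $e_T(g)=E|\langle g,1\rangle_T-\langle g,1\rangle|$. For bounded $g$, $e_T(g)\le CT^{-1/2}\sup|g|$. For fixed $h\in L_2(P)$, $e_T(g)\le C(\ln T/T)^{1/2}$ uniformly over $|g|\le|h|$.*

*(ii) If $TP(I_T)/\ln T\to\infty$, the number of observations in the set $I_T$ is $TP(I_T)(1+o_p(1))$.*

**Proof of Lemma 2.** The autocovariance of $g(x_t)$ at lag $l$ is bounded in modulus both by $\|g\|^2$ and by $4\alpha(l)\sup|g|^2$. The second bound gives the first claim. Using the first bound up to lag $C\ln T$, and the second thereafter, gives
$$\operatorname{Var}\langle g,1\rangle_T\le CT^{-1}\big(\|g\|^2\ln T+T^{-2}\sup|g|^2\big).$$
Apply this to $g1\{|h|\le T^{1/2}\}$. The rest of $g$ has $L_1$ norm at most $T^{-1/2}\|h\|^2$, which completes (i). Part (ii) follows from the same display and Chebyshev's inequality. ■

**Lemma 3** *Let $F\in H_\sigma$ depend on the data, with $\|F\|_\sigma=O_p(T^{1/2})$ and $\|F\|_T=O_p(1)$. Then $F(0)=o_p(T^{1/2})$ and $\langle\epsilon,F\rangle_T=o_p(1)$.*

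**Proof of Lemma 3.** By (4), $|F(0)|\le\|F\|_T+\sqrt2\|F\|_\sigma\|x\|_T/\sigma=o_p(T^{1/2})$. Thus $F(0)\langle\epsilon,1\rangle_T=o_p(1)$.

Use (5) with $R=M_T$. The weights $(M_t/M_T)^{|\nu|}$ are nondecreasing in $t$ and at most one, so summation by parts gives
$$\Big|\sum_{t\le T}\epsilon_t(x_t/M_T)^\nu\Big|\le2\max_{n\le T}\Big|\sum_{t\le n}\epsilon_t(x_t/M_t)^\nu\Big| .$$
The sum on the right is a martingale. For $\nu\ne0$, Doob's inequality bounds the expectation of the right side by $4(\sum_tE[\epsilon_t^2|x_t|^2/M_t^2])^{1/2}$. By stationarity,
$$E\big[\epsilon_t^2|x_t|^2/M_t^2\big]=E\big[\epsilon_0^2|x_0|^2/\max(1,|x_0|,\dots,|x_{1-t}|)^2\big],$$
which tends to zero by dominated convergence. The bound is therefore $o(T^{1/2})$ uniformly in $\nu\neq0$. Summing with weights $2^{-|\nu|}$ proves the claim. ■

The next lemma is the key to the lower bound. A function orthogonal to all polynomials remains almost orthogonal to them after truncation at a suitable level. For $h\in L_2(P)$ and $R>0$, define $h_R=h1\{|x|<R\}$ and
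$$\theta_\nu=\langle h_R,(x/R)^\nu\rangle,\qquad Z_\nu=\langle h_R,(x/R)^\nu\rangle_T-\theta_\nu,$$
$$B(R)=E|h-h_R|+\sum_\nu2^{-|\nu|}|\theta_\nu| .$$

**Lemma 4** *(i) Let $R=R_T$ be deterministic, with $M_T\ge R$ w.p.a.1. Then, w.p.a.1 and uniformly over $F\in H_\sigma$,*
$$|\langle h,F\rangle_T|\le|F(0)||Z_0|+O_p(1)\,\|F\|_\sigma\Big(B(R)+\sum_{\nu\ne0}2^{-|\nu|}|Z_\nu|\Big). \tag{6}$$

*(ii) Let all moments exist and let $h$ be orthogonal to the polynomials. Consider a sequence of triples $(R,k,q)$, with $R\to\infty$ and integers $k\to\infty$, such that*
$$\bar P(u)\le q(R/u)^{2k-1}\quad\text{for all }u>0. \tag{7}$$
*Then $B(R)=o(q^{1/2})$.*

*(iii) Under the conditions of both (i) and (ii),*
$$\max_{m\le T}|\langle h,\hat\mu_m\rangle_T|=O_p\Big(\big(T^{-1/2}+R^{-1}\big)(Tq+\ln T)^{1/2}\Big).$$

**Proof of Lemma 4.** For (i), expand $\langle h_R,F\rangle_T$ by (5). Bound $\langle h-h_R,F\rangle_T$ using $|F|\le\|F\|_\sigma$ and Markov's inequality.

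For (ii), let $j=|\nu|$. If $j<k$, then (7) gives
$$E\big[|x/R|^{2j}1\{|x|\ge R\}\big]\le q+2jq\int_1^\infty u^{2j-2k}\,du\le(2j+1)q .$$
Orthogonality implies $\theta_\nu=-\langle h-h_R,(x/R)^\nu\rangle$, so $|\theta_\nu|\le\|h-h_R\|((2j+1)q)^{1/2}$. If $j\ge k$, then
$$E\big[|x/R|^{2j}1\{|x|<R\}\big]\le2jq\int_0^1u^{2j-2k}\,du\le2jq,$$
so $|\theta_\nu|\le\|h\|(2jq)^{1/2}$. Also $E|h-h_R|\le\|h-h_R\|q^{1/2}$. Now $\|h-h_R\|\to0$, $k\to\infty$ and $\sum_\nu2^{-|\nu|}(2|\nu|+1)^{1/2}<\infty$. This proves (ii).

For (iii), Lemma 2 gives $E|Z_\nu|\le C(\ln T/T)^{1/2}$ uniformly in $\nu$. Lemma 1 gives $|\hat\mu_m(0)|\le\|\hat\mu_m\|_\sigma=O_p(1+T^{1/2}/R)$ uniformly in $m$. Substitute these bounds in (6). ■

In the last two lemmas $d=1$. Put $g_s(x)=w(x)e^{sx}$ and $s_t=2x_t/\sigma^2$. Then
$$\psi_{x_t}=w(x_t)\,g_{s_t},\qquad s_t\in J=[-2A/\sigma,\,2A/\sigma].$$
For $s\in J$ and every sample point $x$,
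$$|sx|\le C,\qquad c\le g_s(x)\le C,\qquad|g_s(x)-1|\le C|x|/\sigma. \tag{8}$$
Because $P$ has infinite support, the sample Gram matrix of $1,x,\dots,x^K$ has a nonsingular limit whenever $Ex_t^{2K}<\infty$.

**Lemma 5** *Let $k\ge1$ and $Ex_t^{2k-2}<\infty$. Let $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ be the ordered moduli of the observations. Uniformly in $m\le T$,*
$$\operatorname{dist}_T(\hat\mu_m,\mathcal P_{k-1})\le C\sigma^{-2k}\|x^k\|_T\Big(\sum_{i\le m}|x|_{(i)}^{2k}\Big)^{1/2}+o_p(1). \tag{9}$$

**Proof of Lemma 5.** Taylor's formula for $e^{sx}$ and (8) give $\operatorname{dist}_T(g_s,w\mathcal P_{k-1})\le C|s|^k\|x^k\|_T$. We have $\sum c_i^2\le C$, and no observation is used twice. Hence the first term on the right of (9) bounds $\operatorname{dist}_T(\hat\mu_m,w\mathcal P_{k-1})$.

For $j<k$ we have $\|(1-w)x^j\|_T=o_p(1)$, as is seen by splitting the sample at a large fixed value of $|x|$. The sample projection of $\hat\mu_m$ on $w\mathcal P_{k-1}$ has norm at most $2A$. Its coefficients in the basis $wx^j$ are therefore bounded w.p.a.1, and replacing $w$ by 1 changes it by $o_p(1)$. ■

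The opposite bound needs more care. Since nodes are never reused, the usual analysis of greedy algorithms does not apply. Nodes with distant centres might introduce terms of high degree which the remaining nodes cannot remove. We rule this out using Newton interpolation at Leja points (see Reichel (1990)). Let $Q_K$ be the sample projection on $\mathcal P_K$.

**Lemma 6** *(i) $\|r_1\|_T\le\|y-Q_0y\|_T+o_p(1)$.*

*(ii) Let $K\ge1$ and $Ex_t^{2K+2}<\infty$. Let $n=n_T$ and $\Delta=\Delta_T\ge1$ satisfy $n(\Delta/\sigma^2)^{2K}\to\infty$ in probability. Suppose that w.p.a.1 there are $K+1$ sets, at mutual distance at least $\Delta$, each containing more than $n$ observations. Then*
$$\|r_n\|_T\le\|y-Q_Ky\|_T+o_p(1).$$

**Proof of Lemma 6.** Part (i) holds because $\sup_{s\in J}\|g_s-1\|_T=o_p(1)$ by (8). We prove (ii) in four steps. All statements hold w.p.a.1.

*Step 1: any $K+1$ distinct nodes nearly span $\mathcal P_K$.* For distinct $u_0,\dots,u_j\in J$, let $g[u_0,\dots,u_j]$ be the divided difference of $s\mapsto g_s$. Its value at $x$ is $g_\xi(x)x^j/j!$ for some $\xi\in J$. By (8),
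$$\big\|g[u_0,\dots,u_j]-x^j/j!\big\|_T\le C/\sigma\quad(j\le K),\qquad\|g[u_0,\dots,u_{K+1}]\|_T\le C. \tag{10}$$
The divided differences of orders $0,\dots,K$ span the same space as $g_{u_0},\dots,g_{u_K}$. By (10) and the nonsingular limit of the Gram matrix, every $F$ in this space satisfies
$$\operatorname{dist}_T(F,\mathcal P_K)\le C\|F\|_T/\sigma. \tag{11}$$

*Step 2: a basis adapted to the unused nodes.* Let $S_i$ be the set of values $s_t$ belonging to nodes unused before step $i\le n$. Put $\omega_0=1$ and $\omega_j(s)=\prod_{l<j}(s-u_l)$, where $u_j$ is chosen successively to maximise $|\omega_j|$ on $S_i$. Define
$$\tau_i=|\omega_K(u_K)|,\qquad V_i=\operatorname{span}(g_{u_0},\dots,g_{u_K}).$$
Since $J$ has length at most one, $|\omega_j(u_j)|$ is nonincreasing in $j$. The set $S_i$ contains $K+1$ points at mutual distance at least $2\Delta/\sigma^2$. One of them is at least $\Delta/\sigma^2$ away from all $K$ roots of $\omega_K$. Thus
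$$(\Delta/\sigma^2)^K\le\tau_i\le1, \tag{12}$$
and $u_0,\dots,u_K$ are distinct.

Newton's formula reads
$$g_s=\sum_{j\le K}\omega_j(s)\,g[u_0,\dots,u_j]+\omega_{K+1}(s)\,g[u_0,\dots,u_K,s],$$
where the last term vanishes if $s$ is one of the $u_j$. On $S_i$ we have $|\omega_{K+1}|\le4A\tau_i/\sigma$, so
$$\operatorname{dist}_T(g_s,V_i)\le C\tau_i/\sigma\qquad(s\in S_i). \tag{13}$$

Now take $s=u_0,\dots,u_K$. The formula expresses the $g_{u_l}$ in terms of the functions $\omega_j(u_j)g[u_0,\dots,u_j]$ through a triangular matrix with unit diagonal and entries in $[-1,1]$. Its inverse is bounded in terms of $K$ alone. By the greedy choice and (8), for $j\le K$,
$$\tau_i\,|\langle r_{i-1},g[u_0,\dots,u_j]\rangle_T|\le C\max_{s\in S_i}|\langle r_{i-1},g_s\rangle_T|\le C|c_i|. \tag{14}$$

*Step 3: the low degrees are removed.* Fix $0<\delta<1$. Let $n^*$ be the first $i\in\{0,\dots,n\}$ with $\|Q_Kr_i\|_T\le\delta$, or $n$ if there is none. For $1\le i\le n^*$ we have $\|Q_Kr_{i-1}\|_T>\delta$. By (10), one of the inner products on the left of (14) then has modulus at least $c\delta$. Hence
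$$\tau_i\le C|c_i|/\delta\qquad(1\le i\le n^*). \tag{15}$$
Lemma 1 and (12) give $n^*(\Delta/\sigma^2)^{2K}\le C/\delta^2$. So $n^*<n$, and $\|Q_Kr_{n^*}\|_T\le\delta$.

*Step 4: no high degrees have been introduced.* Divide the steps $1,\dots,n^*$ into consecutive blocks. Begin a new block whenever $\tau_i$ falls below half its value at the start of the current block. By (12) there are at most $C\ln\sigma$ blocks.

Consider a block starting at step $l$. All nodes chosen in it have parameters in $S_l$. For each of its steps, (15) gives $\tau_l\le2\tau_i\le C|c_i|/\delta$. By (13), the change in the fit over the block is within
$$\sum_i|c_i|\,C\tau_l/\sigma\le\frac{C}{\delta\sigma}\sum_ic_i^2\le\frac C{\delta\sigma}$$
of $V_l$. This change is a difference of two residuals, so its norm is at most $2A$. By (11) it is within $C/(\delta\sigma)$ of $\mathcal P_K$.

Summing over blocks gives $\operatorname{dist}_T(\hat\mu_{n^*},\mathcal P_K)\le C\ln\sigma/(\delta\sigma)$. Therefore
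$$\|r_n\|_T\le\|r_{n^*}\|_T\le\delta+\|y-Q_Ky\|_T+C\ln\sigma/(\delta\sigma).$$
Since $\sigma\to\infty$ and $\delta$ is arbitrary, the result follows. ■

### A.2 Proofs of Theorems

**Proof of Theorem 1.** We first find $h\ne0$ and sample sizes along which
$$\max_{m\le T}|\langle h,\hat\mu_m\rangle_T|=o_p(1). \tag{16}$$

*Case 1: all moments exist.* Take any $h\ne0$ orthogonal to the polynomials. The function $u^{2k-1}\bar P(u)$ is upper semicontinuous and tends to zero at zero and at infinity. Let $R_k$ be a maximiser and put $q_k=\bar P(R_k)$. Then (7) holds.

We claim that $R_k\ge k$ for infinitely many $k$. Otherwise (7) would give $\bar P(ek)\le e^{1-2k}$ for all large $k$, so $P$ would have an exponential moment. The Fourier transform of $h\,dP$ would be real analytic, with all derivatives zero at the origin. This would force $h=0$.

Restrict attention to these $k$ and drop the subscript. Then $q\to0$, and (7) at $u=1$ gives $\ln(1/q)\le CR\ln R$. Set
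$$T=\big\lceil q^{-1}(\ln(1/q))^{3/2}\big\rceil .$$
Since $Tq/\ln T\to\infty$, Lemma 2 gives $M_T\ge R$ w.p.a.1. Moreover $Tq+\ln T\le C(R\ln R)^{3/2}=o(R^2)$. Lemma 4(iii) gives (16).

*Case 2: $E|x_t|^n=\infty$ for some integer $n$.* There are arbitrarily large $R$ with $\bar P(R)\ge R^{-n-1}$. For these set $T=\lceil R^{n+2}\rceil$. Lemma 2 gives $M_T\ge R$ w.p.a.1.

There are arbitrarily many disjoint bounded sets of positive probability. Some nonzero linear combination $h$ of their indicators therefore satisfies $\int hp\,dP=0$ for all $p\in\mathcal P_{n+1}$. For large $R$ we have $h_R=h$ and $B(R)=O(R^{-n-2})$. Lemma 2 gives
$$E|Z_0|\le CT^{-1/2},\qquad E|Z_\nu|\le CT^{-1/2}/R\quad(\nu\ne0).$$
Now (6) and the last statement of Lemma 1 give (16).

*Conclusion.* Let $c_0=|\langle h,\mu\rangle|/2>0$ and $f=\hat\mu_m-\mu$. By (16), Lemma 1 and the ergodic theorem, there is a constant $C_0$ such that w.p.a.1, for all $m$,
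$$|\langle h,f\rangle_T|\ge c_0,\qquad\|f\|_T\le C_0 .$$
Choose $H$ with $\|h1\{|h|>H\}\|<c_0/(2C_0)$. Then $T^{-1}\sum_t|f(x_t)|\ge c_0/(2H)$ w.p.a.1. With $L=T^{-1}\sum_t\min(1,|f(x_t)|)$, the Cauchy–Schwarz inequality gives
$$T^{-1}\sum_t|f(x_t)|\le L+C_0L^{1/2}.$$
So $L$ is bounded below by a positive constant, uniformly in $m$. ■

**Proof of Theorem 2.** Condition D is necessary by Theorem 1. Suppose that it holds and (3) fails. For some integer $k\ge1$, the events $\{m_T\le\sigma^k\}$ then have probability bounded away from zero along a subsequence. On them, (9) gives
$$\operatorname{dist}_T(\hat\mu_{m_T},\mathcal P_{k-1})\le O_p(\sigma^{-k/2})+o_p(1).$$
But $\operatorname{dist}_T(x^k,\mathcal P_{k-1})$ has a positive limit. Thus $\mu(x)=x^k$ is not estimated consistently.

Now suppose that all moments exist and (3) holds. A union bound gives $\sigma=O_p(T^\eta)$ for every $\eta>0$. Fix $K\ge1$, and choose $K+1$ bounded intervals of positive probability at mutual distance at least one. Lemma 6(ii) applies with $\Delta=1$ and $n=\min(m_T,\lfloor T^{1/2}\rfloor)$.

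Write $\hat\mu=\hat\mu_{m_T}$. Residual norms are nonincreasing, so for every fixed polynomial $p$,
$$\|y-\hat\mu\|_T^2\le\|y-p\|_T^2+o_p(1). \tag{17}$$
Substitute $y=\mu+\epsilon$. Lemmas 1 and 3 give $\langle\epsilon,\hat\mu\rangle_T=o_p(1)$, and the ergodic theorem gives $\langle\epsilon,p\rangle_T\to0$. Hence
$$\|\mu-\hat\mu\|_T^2\le\|\mu-p\|^2+o_p(1).$$
Let $p$ approach $\Pi\mu$ and put $h=\mu-\Pi\mu$. We obtain $\|\mu-\hat\mu\|_T^2\le\|h\|^2+o_p(1)$. Expanding the left side and using $\langle h,\Pi\mu\rangle_T\to0$ gives
$$\|\hat\mu-\Pi\mu\|_T^2\le2\langle h,\hat\mu\rangle_T+o_p(1). \tag{18}$$
Under Condition D we have $h=0$, which proves sufficiency. Otherwise (16) and (18) prove the last assertion. ■

**Proof of Theorem 3.** Lemma 2(ii) and a union bound give $\ln\sigma/\ln T\to1/a$ in probability. Also $\sum_t|x_t|^\rho=O_p(T)$ for every $0<\rho<a$. Note that $K\le a/4$, so $Ex_t^{2K}<\infty$.

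For (i), apply Lemma 5 with $k=K+1>\kappa$. Suppose first that $2k<a$. For $2k<\rho<a$, Hölder's inequality gives
$$\sum_{i\le m_T}|x|_{(i)}^{2k}=O_p\big(m_T(T/m_T)^{2k/\rho}\big).$$
The square of the first term in (9) is then at most $T^{b+o_p(1)}$, where
$$b=\gamma+2k(1-\gamma)/\rho-4k/a .$$
As $\rho\uparrow a$ this tends to $\gamma-2k(1+\gamma)/a$, which is negative because $k>\kappa$.

If $2k\ge a$, take $a/2<\rho<a$. The first term in (9) is at most
$$CT^{-1/2}\sigma^{-2k}\sum_tx_t^{2k}\le CT^{-1/2}\sigma^{-\rho}\sum_t|x_t|^\rho=O_p(T^{1/2}\sigma^{-\rho})=o_p(1).$$
This proves (i).

For (ii) we show that
$$\|y-\hat\mu_{m_T}\|_T\le\|y-Q_Ky\|_T+o_p(1). \tag{19}$$
For $K=0$ this follows from Lemma 6(i). If $K\ge1$, then $K<\kappa$ and $a>4K\ge2K+2$. Choose $\eta>0$ with $\gamma-\eta>2K(1+\gamma)/a$, and numbers
$$(1-\gamma)/a<\rho_0<\rho_1<\dots<\rho_{2K+1}<(1-\gamma+\eta)/a .$$
Put $n=\lfloor T^{\gamma-\eta}\rfloor$ and $\Delta=T^{(1-\gamma)/a}$. For large $T$ we have $n\le m_T$, and the sets
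$$I_j=\{T^{\rho_{2j}}\le|x|<T^{\rho_{2j+1}}\},\qquad j=0,\dots,K,$$
are at mutual distance at least $\Delta$. Their probabilities are $T^{-a\rho_{2j}+o(1)}$, so by Lemma 2 each contains more than $n$ observations w.p.a.1. Finally,
$$n(\Delta/\sigma^2)^{2K}=T^{\gamma-\eta-2K(1+\gamma)/a+o_p(1)}\to\infty .$$
Lemma 6(ii) gives (19).

By (i), (19) and Pythagoras' theorem, $\|\hat\mu_{m_T}-Q_Ky\|_T=o_p(1)$. The ergodic theorem gives $\|Q_Ky-\Pi_K\mu\|_T\to0$. ■

**Proof of Theorem 4.** (i) We always have $\sigma\le4M_T$, so it remains to show $M_T=O_p(\sigma)$.

For i.i.d. data, condition on the unordered sample and mark an observation of largest modulus. Unless it comes last, which has probability $1/T$, its successor is uniformly distributed among the other observations. The successor is thus $O_p(1)$. Since $M_T\to\infty$, we get $\sigma\ge M_T$ w.p.a.1.

For a causal AR(p) process the innovations $e_t$ must be unbounded. Differencing the defining equation gives $\max_{p+1<t\le T}|e_t-e_{t-1}|\le C\sigma$. Stability gives $M_T\le O_p(1)+C\max_{p<t\le T}|e_t|$. Now apply the i.i.d. case to $e_t$.

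For GARCH, the signs of the $x_t$ are independent and symmetric given all the moduli. Consider $l$ consecutive observations on one side of an observation of largest modulus. With probability $1-2^{-l}$ at least one has the opposite sign, and then $\sigma\ge2\max_t|x_t|/l$.

For the lognormal autoregression, let $\phi<1$ be the first autocorrelation of $\ln x_t$, and put $b_T=(2v\ln T)^{1/2}$. For small $\eta>0$,
$$\Pr\big(\ln x_t+\ln x_{t+1}\ge2(1-\eta)b_T\big)\le T^{-2(1-\eta)^2/(1+\phi)}=o(1/T).$$
Lemma 2 gives $\ln M_T\ge(1-\eta/2)b_T$ w.p.a.1. Hence a neighbour of the maximum is at most $e^{-\eta b_T}M_T$ w.p.a.1, and so $\sigma\ge M_T$ w.p.a.1.

(ii) Define $R>1$ by $\exp(-(\ln R)^2/(2v))=(\ln T)^2/T$. Then $T\bar P(R)$ has order $(\ln T)^{3/2}$, so $M_T\ge R$ w.p.a.1. Choose an odd integer $n=2k-1$ within distance one of $(\ln R)/v$. Since $Ex_t^n=e^{n^2v/2}$, Markov's inequality gives (7) with
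$$q=e^{n^2v/2}R^{-n}\le e^{v/2}(\ln T)^2/T .$$
As $R$ outgrows every power of $\ln T$, Lemma 4(iii) gives (16) along all sample sizes, for every $h$ orthogonal to the polynomials. Now use (18). For the example, $\Pi\mu=0$, because for every integer $j\ge0$
$$E\big[x_t^j\sin(2\pi v^{-1}\ln x_t)\big]=e^{j^2v/2-2\pi^2/v}\sin(2\pi j)=0 .$$

(iii) The hypothesis says that $E(\alpha_1\eta_t^2+\beta_1)^2>1$, so $a<4$ by Jensen's inequality. Theorem 3(i) with $m_T=T$ shows that all the $\hat\mu_m$ are uniformly within $o_p(1)$ of constants. By Lemma 6(i), (19) holds with $K=0$ uniformly over $m\ge1$. Conclude as in Theorem 3(ii). ■

**Proof of Theorem 5.** Comparison with $F=0$ gives $\|\tilde\mu\|_\sigma^2\le T\|y\|_T^2/\lambda$ and $\|\tilde\mu\|_T\le2\|y\|_T$. So Lemma 3 applies to $\tilde\mu$.

Let Condition D hold and let $p\in\mathcal P_K$. Then $\|wp\|_\sigma=O_p(\sigma^K)=o_p(T^{1/2})$ and $\|wp-p\|_T=o_p(1)$. Comparison with $F=wp$ gives (17) for $\tilde\mu$. Consistency follows as in the proof of Theorem 2.

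Let Condition D fail, and take $h$ and $R$ from the proof of Theorem 1. In Case 2 keep the same sample sizes. In Case 1, Lemma 4(ii) allows us to choose $T$ with $Tq\to\infty$ and $TB(R)^2\to0$. Independence then gives $M_T\ge R$ w.p.a.1 and $E|Z_0|\le T^{-1/2}\|h\|$. For $\nu\ne0$ it gives
$$E|Z_\nu|\le T^{-1/2}\big\|h_R\,|x|/R\big\|=o(T^{-1/2}),$$
by dominated convergence.

In both cases $Z_0=O_p(T^{-1/2})$, and the expression in parentheses in (6) is $o_p(T^{-1/2})$. Since $\tilde\mu(0)=o_p(T^{1/2})$, we obtain $\langle h,\tilde\mu\rangle_T=o_p(1)$ along these sample sizes. Thus $\mu=h$ is not estimated consistently. ■
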